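# Learning regular languages using two-sided RFSAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm DeLeTe2 of Denis, Lemay and Terlutte infers a residual finite state automaton (RFSA) from positive and negative examples. Each state of an RFSA is characterized by a prefix. We study *two-sided RFSAs*, in which each state is characterized by a prefix or by a suffix. We prove that the least number $m$ of states of a two-sided RFSA for a language is the matching number of a bipartite graph, and that there is a canonical automaton of this size. It is never larger than the canonical RFSA of the language or of its mirror image, and it can have $O(k^2)$ states when both have at least $2^k$. We then give a deterministic polynomial time algorithm which identifies this automaton from a characteristic sample of $O(|\Sigma|m^2+m^3)$ examples, with an explicit bound on their length.

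*Keywords:* Grammatical inference; Regular languages; Residual automata; Characteristic samples

## 1. Introduction

A learning algorithm which runs in polynomial time cannot write a large automaton after reading a small sample. The choice of a representation therefore limits the languages it can learn from little data. Classical algorithms [11,20] output the minimal deterministic automaton (DFA). If this automaton has $N$ states, they need $O(|\Sigma|N^2)$ examples.

Denis, Lemay and Terlutte proposed RFSAs as a more concise representation [7]. Their algorithm DeLeTe converges to the canonical RFSA [6]. The main theorem of [8] concerns its successor DeLeTe2, which uses $O(|\Sigma|N^2)$ examples and aims at an RFSA whose size lies between those of the canonical RFSA and the minimal DFA. Canonical RFSAs have since been learned from queries [4], and through the minimal DFA of the mirror language [15]. Multiplicity automata can be learned in time polynomial in the rank of the Hankel matrix [2], and a query algorithm can be turned into a passive one [12]. For arbitrary nondeterministic automata (NFAs), convergent algorithms are known [10], but characteristic samples of polynomial size do not exist [13]. Polynomially many examples suffice if running time and word length are ignored ([1]; see [5, Section 8]).

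We show that the size of the canonical RFSA is not a limit for efficient inference. Section 3 defines two-sided RFSAs. It gives languages which have small two-sided RFSAs, while their DFAs, RFSAs and multiplicity automata are exponentially large in both reading directions. Section 4 proves that minimizing a two-sided RFSA is a vertex cover problem in a bipartite graph, and then presents the learning algorithm. The graph can be exponentially large, but the algorithm meets at most $3m$ of its vertices. Compared with the theorem of [8], the output has only $m$ states, and the number of examples is polynomial in $m$ instead of $N$.

Several ingredients come from earlier work. Yoshinaka [22] mixed nonterminals characterized by strings with nonterminals characterized by contexts, in order to learn grammars with membership queries. Our definition is an analogue for automata. The biRFSAs of [18] require both characterizations at every state, and so form a subclass of RFSAs. Our automata are built from states of the universal automaton [14,19]. Our minimal triples extend the essential entries of a Boolean matrix [3], and the replay argument of Section 4.2 follows Goldman and Mathias [12].

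## 2. Preliminaries

### 2.1. Automata and bipartite graphs

Words over $\Sigma$ are ordered length-lexicographically, and tuples of words are compared on their first differing component. The *past* of a state $q$ of an NFA is the set of words leading from an initial state to $q$. Its *future* is the set of words leading from $q$ to a final state.

A *cover* of a graph is a set of vertices which meets every edge.

**Proposition 1** (Kőnig [17], Dulmage and Mendelsohn [9]). *Let $G$ be a finite bipartite graph with sides $\mathcal R$ and $\mathcal K$, and let $M$ be a maximum matching. Let $Z$ be the set of vertices reachable from an unmatched vertex of $\mathcal R$ by an alternating path, possibly empty. Then*
$$\kappa(G)=(\mathcal R\setminus Z)\cup(\mathcal K\cap Z)$$
*is a minimum cover, of size $|M|$. Every other minimum cover has more vertices in $\mathcal K$.*

For the last assertion, note that a minimum cover consists of one end of each edge of $M$. Following alternating paths shows that it contains $\mathcal K\cap Z$. Thus $\kappa(G)$ does not depend on $M$. It is computable in polynomial time.

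### 2.2. Residual languages and RFSAs

Fix a regular language $L$. The *residual* of a word $u$ and the *co-residual* of a word $v$ are
$$R_u=\{y\mid uy\in L\},\qquad K_v=\{x\mid xv\in L\}.$$
Let $N$ and $\tilde N$ be the numbers of residuals and of co-residuals. In any NFA for $L$, each residual is a union of futures of states.

A residual is *prime* if it is not the union of the residuals strictly included in it. An *RFSA* is an NFA in which every future is a residual of the recognized language. Every RFSA has a state for each prime residual. The *canonical RFSA* has exactly these states: $R$ is initial if $R\subseteq L$, it is final if $\varepsilon\in R$, and $R\xrightarrow{a}R'$ if $aR'\subseteq R$. The future of the state $R$ is then $R$ [7].

### 2.3. Identification from given data

A *sample* $S$ of $L$ consists of finite sets $S_+\subseteq L$ and $S_-\subseteq\Sigma^*\setminus L$. Its *size* is the total length of its words. It is *characteristic* for an algorithm if the algorithm outputs an automaton for $L$ on every sample of $L$ which contains it [11,13].

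Let $U$ be the set of least words defining the nonempty residuals, up to the last one which defines a prime residual. Let $V$ consist of $U$ and the words of $U\Sigma$ with a nonempty residual. In [8], a sample is called *complete for inclusion relations* if:

- every word of $V$ is a prefix of a positive example, and $U\cap L\subseteq S_+$;
- whenever $u\in U$, $v\in V$ and $R_u\not\subseteq R_v$, some $z$ satisfies $uz\in S_+$ and $vz\in S_-$.

Theorem 1 of [8] states that on such a sample DeLeTe2 outputs an RFSA for $L$ with $|U|$ states. This statement needs an additional hypothesis.

**Example 1.** Let $a<b<c$, and consider
$$L_1=a^++b^++c(a^*+b^*),\qquad L_2=a^++b^++c(a+b)^*.$$
Let $S$ contain all words of length at most 3 except $cab$ and $cba$. Both languages give these words the same labels.

For $L_1$ we have $U=\{\varepsilon,a,b\}$ and $V=U\cup\{c,aa,bb\}$. For $L_2$ we have $U=\{\varepsilon,a,b,c\}$ and $V=U\cup\{aa,bb,ca,cb\}$. In both cases each required non-inclusion has a witness $z\in\{\varepsilon,a,b,c\}$, and neither omitted word is used. So $S$ is complete for two different languages.

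What is missing is a positive example showing that the last prime residual of $L_2$ is needed. Our samples will contain such evidence.

## 3. Two-sided RFSAs can be much smaller than RFSAs

**Definition 1.** An NFA recognizing $L$ is a *two-sided RFSA* if, for each state, its future is a residual of $L$ or its past is a co-residual of $L$. We write $m(L)$ for the least number of states of such an automaton.

Every RFSA is two-sided, and the definition is invariant under mirror image. So $m(L)$ is at most the size of the canonical RFSA of $L$, and at most that of its mirror image.

**Example 2.** Let $0,1\in\Sigma$ and $L\subseteq\{0,1\}^h\,\Sigma\,\{0,1\}^h$. Take the prefix tree of $\{0,1\}^h$ and a mirror copy of it. For each word $xay\in L$, join by $a$ the leaf reached by $x$ to the leaf of the copy from which $y$ is accepted. Futures in the first tree are residuals, and pasts in the second are co-residuals. Hence $m(L)\le 2^{h+2}$.

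**Proposition 2.** *For each $k\ge1$ there is a language $L_k\subseteq\{0,1,\#\}^{4k}$, equal to its mirror image, such that:*

1. *$m(L_k)\le 12k^2+1$;*
2. *every RFSA for $L_k$ has at least $2^k$ states;*
3. *the Hankel matrix $([xy\in L_k])_{x,y}$ has rank at least $2^k-1$ over every field.*

**Proof.** Let
$$B=\{xy\mid x\in\{0,1,\#\}^k,\ y\in\{0,1\}^k,\ x_i=y_i\text{ for some }i\}.$$
Let $\tilde B$ be its mirror image, and put $L_k=B\tilde B$.

For $u\neq\varepsilon$ and $i\le\min(|u|,k)$, obtain $u^{(i)}$ from $u$ by writing $\#$ at all positions up to $k$ other than $i$. The residual of $B$ by $u$ is the union of its residuals by the words $u^{(i)}$. A nonempty residual of the latter kind is determined by $|u|$, $i$ and the $i$th letter of $u$. So $B$ has at most $6k^2+1$ prime residuals.

All words of $B$ have the same length, so its canonical RFSA has a single final state, which has no outgoing transition. Glue this automaton to its mirror image at that state. The result recognizes $L_k$. A future in the first half has the form $R\tilde B$, where $R$ is a residual of $B$, and this is a residual of $L_k$. Symmetrically, pasts in the second half are co-residuals. This proves (1).

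The nonempty residuals of $L_k$ whose words have length $k$ are the sets
$$T_x=\{y\in\{0,1,\#\}^k\mid y_i=x_i\text{ for some }i\},\qquad x\in\{0,1\}^k.$$
The words $\#^{i-1}x_i\#^{k-i}$ show that these sets are pairwise incomparable. They are therefore prime, which gives (2).

Finally, a binary word $y$ of length $k$ lies outside $T_x$ exactly when it is the bitwise complement of $x$. The Hankel matrix thus contains the all-ones matrix of order $2^k$ minus a permutation matrix, which gives (3). □

Consequently, a polynomial time algorithm which outputs a DFA, an RFSA or a multiplicity automaton, for the target or for its mirror image, needs a sample of size $2^{\Omega(k)}$ to identify $L_k$. Our algorithm will need size $O(k^7)$.

## 4. Learning using residuals and co-residuals

A two-sided RFSA may leave out a prime residual and use co-residuals in its place. Its runs may also pass from one kind of state to the other any number of times. We first determine which sets of states suffice to recognize $L$.

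### 4.1. Saturated automata and covers

Let $\mathcal R$ and $\mathcal K$ be the sets of residuals and of co-residuals of $L$. We regard them as disjoint, and call their elements *vertices*. To each vertex $p$ we attach two languages:

- if $p$ is a residual $R$, then $Y_p=R$ and $X_p=\{x\mid xR\subseteq L\}$;
- if $p$ is a co-residual $K$, then $X_p=K$ and $Y_p=\{y\mid Ky\subseteq L\}$.

Since $u\in X_{R_u}$ and $v\in Y_{K_v}$, in both cases
$$x\in X_p\iff Y_p\subseteq R_x,\qquad y\in Y_p\iff X_p\subseteq K_y.\tag{1}$$

For a set $C$ of vertices, let $A_C$ be the following NFA with state set $C$. A state $p$ is initial if $\varepsilon\in X_p$ and final if $\varepsilon\in Y_p$. There is a transition $p\xrightarrow{a}q$ if $X_p\,a\,Y_q\subseteq L$.

By (1), this last condition is equivalent to $X_pa\subseteq X_q$, and also to $aY_q\subseteq Y_p$. Hence the past of $p$ is included in $X_p$, its future is included in $Y_p$, and $A_C$ accepts only words of $L$.

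**Definition 2.** A *triple* is a tuple $(u,w,v)$ of words with $uwv\in L$. The word $w$ is its *middle*. The triple

- is *served* by $C$ if $A_C$ has a path labelled $w$ from some $p$ to some $q$, with $u\in X_p$ and $v\in Y_q$;
- is *minimal* if no residual strictly included in $R_u$ contains $wv$, and no co-residual strictly included in $K_v$ contains $uw$;
- *splits* if there are a factorization $w=w_1aw_2$ with $a\in\Sigma$, and words $x,y$, such that $uw_1\in K_y$, $w_2v\in R_x$ and $K_y\,a\,R_x\subseteq L$;
- is *critical* if it is minimal and does not split.

The bipartite graph $G_L$ has sides $\mathcal R$ and $\mathcal K$, and an edge $\{R_u,K_v\}$ for each critical triple $(u,w,v)$.

Any triple $(u,w,v)$ can be *lowered* in two steps. First choose a minimal residual $R_{u'}\subseteq R_u$ containing $wv$. Then choose a minimal co-residual $K_{v'}\subseteq K_v$ containing $u'w$. The triple $(u',w,v')$ is minimal, because every residual containing $wv'$ also contains $wv$. By (1), lowering an unserved triple gives an unserved triple.

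**Lemma 1.** *Let $(u,w,v)$ be critical. Then $C$ contains $R_u$ or $K_v$ in each of the following cases:*

*(a) $C$ serves $(u,w,v)$;*

*(b) $C$ is obtained from a two-sided RFSA for $L$ by choosing, for each state, either a residual equal to its future or a co-residual equal to its past.*

**Proof.** Write $w=a_1\cdots a_t$. In case (a), let $p_0,\dots,p_t$ be a serving path, and put $X_i=X_{p_i}$ and $Y_i=Y_{p_i}$. In case (b), let $p_0,\dots,p_t$ be the part of an accepting run on $uwv$ which reads $w$, and let $X_i$ and $Y_i$ be the past and future of $p_i$. In both cases,
$$ua_1\cdots a_i\in X_i,\qquad a_{i+1}\cdots a_tv\in Y_i,\qquad X_iY_i\subseteq L,\qquad X_{i-1}a_iY_i\subseteq L.$$
The vertex of $C$ attached to position $i$ is either the residual $Y_i$ or the co-residual $X_i$.

If position $0$ carries a residual, then $wv\in Y_0\subseteq R_u$, so $Y_0=R_u$ by minimality. If position $t$ carries a co-residual, then $X_t=K_v$ in the same way. Otherwise, some position $i-1$ carries a co-residual while position $i$ carries a residual. The triple then splits at $a_i$, which is excluded. □

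**Lemma 2.** *Suppose that $C$ does not serve the triple $(u,w,v)$, but serves every triple with a shorter middle. Then $(u,w,v)$ does not split, and $C$ contains neither $R_u$ nor $K_v$.*

**Proof.** Suppose that it splits, with the notation of Definition 2. Then $(u,w_1,y)$ and $(x,w_2,v)$ are triples with shorter middles. Let them be served by paths from $p$ to $q$ and from $p'$ to $q'$. By (1), $X_q\subseteq K_y$ and $Y_{p'}\subseteq R_x$. Hence $q\xrightarrow{a}p'$ is a transition. Joining the two paths serves $(u,w,v)$, a contradiction.

Suppose next that $p=R_u$ belongs to $C$. If $w=\varepsilon$, the empty path at $p$ serves the triple. If $w=aw'$, then $(ua,w',v)$ is served by a path starting at some $p'$ with $Y_{p'}\subseteq R_{ua}$. Thus $aY_{p'}\subseteq Y_p$, and this path can be preceded by $p\xrightarrow{a}p'$. Both cases contradict the hypothesis. The argument for $K_v$ is symmetric. □

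**Proposition 3.** *The automaton $A_C$ recognizes $L$ if and only if $C$ covers $G_L$. In that case it is a two-sided RFSA. Consequently, $m(L)$ is the size of a maximum matching of $G_L$.*

**Proof.** If $A_C$ recognizes $L$, an accepting run on $uwv$ contains a path serving $(u,w,v)$. Conversely, serving $(\varepsilon,w,\varepsilon)$ means accepting $w$. So $A_C$ recognizes $L$ exactly when $C$ serves all triples.

If $C$ serves all triples, it is a cover by Lemma 1(a). Otherwise, take an unserved triple with a shortest middle and lower it. By Lemma 2, the result is critical and its edge is not covered. This proves the equivalence.

Now let $C$ be a cover, let $p=R_u\in C$, and let $y\in R_u$. Since $(u,y,\varepsilon)$ is served, $y$ is in the future of some $p'$ with $Y_{p'}\subseteq Y_p$. Every transition leaving $p'$ can also be taken from $p$, and $p$ is final if $p'$ is. So the future of $p$ contains $y$, and therefore equals $R_u$. Symmetrically, the past of each co-residual in $C$ is that co-residual. Thus $A_C$ is two-sided.

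Together with Lemma 1(b), this shows that $m(L)$ is the size of a minimum cover. Proposition 1 gives the last assertion. □

**Definition 3.** The *canonical two-sided RFSA* of $L$ is $A_{\kappa(G_L)}$.

This automaton has $m(L)$ states. If the canonical RFSA also has $m(L)$ states, the two coincide, since the prime residuals then form a minimum cover with no vertex in $\mathcal K$.

**Definition 4.** The *depth* $\ell(L)$ is the least integer $\ell\ge0$ such that:

- every nonempty residual or co-residual is defined by a word of length at most $\ell$;
- every edge of $G_L$ comes from a critical triple whose middle has length at most $\ell$.

We always have $\ell(L)<N\tilde N$. Indeed, whether $(u,w,v)$ is critical depends only on the letters of $w$ and on the pairs $(R_{uw_1},K_{w_2v})$ with $w=w_1w_2$. If a pair occurs twice, deleting the factor between the two occurrences leaves the remaining pairs unchanged, and the triple stays critical.

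### 4.2. A characteristic sample

Our algorithm reads the sample through *look-ups*. A look-up returns the least tuple of words satisfying a condition, or fails if there is none. Conditions are built from assertions "$z\in S_+$" and "$z\in S_-$" by conjunction, disjunction and existential quantification. They contain no negation, so a solution remains a solution when the sample grows. A plain test "$z\in S_+$" is a look-up without variables.

The *support* of a successful look-up is the set of examples used to verify its answer, where inner existential conditions are verified on their least witnesses. A failed look-up has empty support.

The *ideal run* is the run obtained by replacing $S_+$ with $L$ and $S_-$ with $\Sigma^*\setminus L$. It is used only in the analysis.

**Lemma 3.** *Consider a deterministic algorithm which reads its input only through look-ups. If a sample of $L$ contains the supports of the first $j$ look-ups of the ideal run, then the first $j$ look-ups on this sample have the same answers and supports as in the ideal run.*

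**Proof.** Proceed by induction, so that both runs reach the same look-up. Every solution on the sample is an ideal solution. If there is no ideal solution, both runs fail. Otherwise the least ideal solution is a solution on the sample, because its support is present, and so it is the least one there too. The same reasoning applies to inner witnesses. □

Our characteristic sample $S_L$ will be the union of all supports of the ideal run.

The algorithm names vertices by words: $r(u)$ stands for $R_u$, and $k(v)$ stands for $K_v$. Put
$$\hat X_{r(u)}=\{u\},\qquad \hat Y_{r(u)}=\{y\mid uy\in S_+\},$$
$$\hat X_{k(v)}=\{x\mid xv\in S_+\},\qquad \hat Y_{k(v)}=\{v\}.$$
Say that a set of words is *refuted* if it meets $S_-$.

In the ideal run, (1) shows that $X_pz\subseteq L$ if and only if $\hat X_pz\subseteq L$. Likewise, $zY_p\subseteq L$ if and only if $z\hat Y_p\subseteq L$. Hence, in that run,
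$$\begin{aligned}
u\notin X_p&\iff u\hat Y_p\text{ is refuted},\\
v\notin Y_p&\iff \hat X_pv\text{ is refuted},\\
X_paY_q\not\subseteq L&\iff \hat X_pa\hat Y_q\text{ is refuted}.
\end{aligned}\tag{2}$$
Each test on the right is a look-up whose support has at most three examples.

### 4.3. The MATCH algorithm

The algorithm maintains a set $E$ of edges, whose ends are called the *known* vertices. It builds the automaton on a minimum cover of $E$, finds an unserved triple with a shortest middle, and lowers this triple to obtain a new edge. Thanks to Lemma 2, it never has to test whether a triple splits.

```text
Input: a sample S.
Let E = ∅.
Loop
   Let C = κ(E).
   Let A be the NFA with state set C in which
      p is initial       unless Ŷ_p is refuted,
      p is final         unless X̂_p is refuted,
      p --a--> q holds   unless X̂_p a Ŷ_q is refuted.
   Look up (w,u,v) such that uwv ∈ S+ and, whenever A has a path
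      labelled w from p to q, either u Ŷ_p or X̂_q v is refuted.
   If the look-up fails Then Exit Loop
   Let u = Lower(u, wv).
   Let v = Lower'(v, uw).
   If {r(u), k(v)} ∈ E Then Exit Loop
   Add {r(u), k(v)} to E.
End Loop
Output: A if it is consistent with S,
        and the prefix tree acceptor of S+ otherwise.
```

The procedure Lower is given below, and Lower′ is its mirror image.

```text
Procedure Lower(u, y)
For each known vertex r(x), in order of creation
   If xy ∈ S+ and u Ŷ_r(x) is not refuted Then let u = x
End For
Let W = ∅.
Loop
   (i)   Look up (x,z) such that xW ⊆ S−, xz ∈ S+, uz ∈ S−.
         On success, add z to W and restart the loop.
   (ii)  Look up (x,z) such that xW ⊆ S−, xy ∈ S+, uz ∈ S+, xz ∈ S−.
         On success, add z to W, let u = x and restart the loop.
   (iii) Return u.
End Loop
```

From now on, write $m=m(L)$ and $\ell=\ell(L)$.

**Lemma 4.** *Consider an ideal call Lower$(u,y)$ with $uy\in L$, and suppose that distinct known names denote distinct vertices. The call returns a word whose residual is minimal among those included in $R_u$ and containing $y$. Steps (i) and (ii) succeed at most $m$ times in all. If the returned residual is already known, then the returned word is its name and step (ii) has never succeeded.*

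**Proof.** By (1) and (2), the initial scan replaces $u$ with $x$ exactly when $y\in R_x\subseteq R_u$.

The loop maintains $y\in R_u$ and $R_u\cap W=\emptyset$. When (i) fails, every residual disjoint from $W$ is included in $R_u$. Step (ii) then succeeds exactly when some residual strictly included in $R_u$ contains $y$, and it moves to such a residual. So the returned residual is minimal.

Each word $z$ added to $W$ belongs to a residual disjoint from the previous $W$. This is $R_x$ in step (i), and the previous $R_u$ in step (ii). Fix an NFA for $L$ with $m$ states. Since residuals are unions of futures, adding $z$ makes $W$ meet the future of a state which it did not meet before. This happens at most $m$ times.

Finally, suppose that just after the scan a known vertex $r(x)$ satisfies $y\in R_x\subseteq R_u$. It passed the test when it was scanned, so $R_u\subseteq R_x$ as well. As distinct names denote distinct vertices, $u=x$. Thus no known residual containing $y$ lies strictly below $R_u$, and the last assertion follows. □

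**Lemma 5.** *In the ideal run, $E$ is always a set of edges of $G_L$, and every middle $w$ found has length at most $\ell$. The run creates at most $m$ co-residuals, $2m$ residuals and $2m^2$ edges. It ends with $A=A_{\kappa(G_L)}$.*

**Proof.** By Lemma 4 and its mirror image, distinct names always denote distinct vertices. By (2), $A=A_C$ in every round, and the main look-up finds an unserved triple with a shortest middle. The two calls lower this triple. By Lemma 2, the result is critical and neither end of its edge is in $C$. So the edge belongs to $G_L$ and is new.

The same edge comes from a critical triple whose middle has length at most $\ell$. That triple is unserved by Lemma 1(a). Hence $|w|\le\ell$.

To count vertices, view $E$ as a spanning subgraph of $G_L$. Maintain a maximum matching $M$ of $E$, changing it only along augmenting paths. A matched vertex then stays matched, and $|M|\le m$ by Proposition 3.

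Let $\{R,K\}$ be the edge being added. Since $R\notin\kappa(E)$, an alternating path leads from an unmatched residual to $R$. If $K$ is new, the new edge extends this path to an augmenting path. So at most $m$ co-residuals are created.

At most $m$ residuals are ever matched. Let $R$ be a created residual which is never matched, and let $\{R,K\}$ be its first edge. All later covers $\kappa(E)$ omit $R$, so they contain $K$, and no later edge contains $K$. Distinct residuals of this kind therefore have distinct partners $K$, and there are at most $m$ of them. This gives at most $2m$ residuals, and hence at most $2m^2$ edges.

The run thus stops, and it stops because every triple is served. Then $C=\kappa(E)$ covers $G_L$. Since $E\subseteq G_L$, the set $C$ is a minimum cover of $G_L$, and every minimum cover of $G_L$ is a minimum cover of $E$. Proposition 1 gives $C=\kappa(G_L)$. □

**Theorem 1.** *On every sample, MATCH runs in polynomial time and outputs a consistent NFA. Every regular language $L$ has a sample $S_L$ of*
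$$O(|\Sigma|m^2+m^3)$$
*examples, each of length at most $3\ell+1$, such that on every sample of $L$ containing $S_L$, MATCH outputs the canonical two-sided RFSA of $L$. This automaton has $m$ states.*

**Proof.** *Running time.* Consider an arbitrary sample. Each look-up has at most three variables, and these, like the inner witnesses, range over factors of positive examples. So it can be evaluated in polynomial time.

In Lower, the inclusion $uW\subseteq S_-$ is invariant. Each successful step therefore adds to $W$ a suffix of a positive example which was not already there. Each round of MATCH except the last adds a new edge, named by a prefix and a suffix of positive examples. So all loops have polynomially many iterations. The last instruction ensures consistency.

*Identification.* Let $S_L$ be the union of the supports of the ideal run. By Lemma 3, the main loop follows the ideal run on every sample of $L$ containing $S_L$. By Lemma 5, it ends with the canonical two-sided RFSA, which passes the consistency test.

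*Number of examples.* There are at most $3m$ known vertices and $2m^2+1$ rounds. The supports fall into four groups.

1. The tests which build $A$ depend only on one or two known vertices and at most one letter. Over the whole run they contribute $O(|\Sigma|m^2)$ examples.
2. In each round, the main look-up uses $uwv$ and at most $2m$ refutations. The two initial scans make $O(m)$ tests, each with a support of constant size. These contribute $O(m^3)$ examples in all.
3. At most $3m$ calls to Lower or Lower′ return a new vertex. The loop of each such call has at most $m$ successful look-ups, each using $O(m)$ examples. These contribute $O(m^3)$ examples.
4. In a call which returns a known vertex, only step (i) succeeds, by Lemma 4. This sequence of look-ups depends only on the name returned, and not on $y$. It uses $O(m^2)$ examples, which need to be counted only once for each known vertex. These also contribute $O(m^3)$ examples.

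*Length of examples.* Every middle has length at most $\ell$, by Lemma 5. Any other variable of an ideal look-up matters only through its residual or only through its co-residual. That language is nonempty, since the variable occurs in a positive example. In a least solution, such a variable therefore has length at most $\ell$. The same holds for names and for the elements of $W$, which are values of such variables. Every example in a support is a product of at most three words of length at most $\ell$ and at most one letter. □

Some dependence on a length parameter is unavoidable: RFSAs are two-sided, and they do not admit characteristic samples of polynomial size [8, Proposition 7]. For finite languages the parameter disappears.

**Corollary 1.** *Every finite language has a characteristic sample for MATCH of size $O(|\Sigma|m^3+m^4)$. The language $L_k$ of Proposition 2 has one of size $O(k^7)$.*

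**Proof.** The empty language is trivial. Otherwise, all words involved in Definition 4 are factors of words of $L$. These have length less than $m$, since an NFA with $m$ states recognizes the finite language $L$. For $L_k$, use $m=O(k^2)$ and $\ell\le4k$. □

### 4.4. The number of examples

The first term in Theorem 1 is necessary, whatever the running time. We use the counting argument of Kirkpatrick, Simon and Zilles [16].

**Proposition 4.** *Let $|\Sigma|\ge2$ and $h\ge0$. For every learning algorithm, some language $L$ with $m(L)\le2^{h+2}$ has no characteristic sample of fewer than $|\Sigma|4^h/2$ examples.*

**Proof.** Let $T=\{0,1\}^h\Sigma\{0,1\}^h$ and $d=|T|$. By Example 2, all $2^d$ subsets of $T$ satisfy the bound on $m$. Suppose that each has a characteristic sample.

If two subsets differ only on a word $t$, then $t$ occurs in one of their two samples. Otherwise the union of these samples would force two different outputs. There are $d2^{d-1}$ such pairs, and each occurrence of an example accounts for at most one of them. So some sample has at least $d/2$ examples. □

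When $m$ is close to $N$, the term $m^3$ can exceed the classical count of examples. This can be avoided if the minimal DFA is also accepted as an output.

**Corollary 2.** *There is a consistent polynomial time algorithm which identifies every regular language from*
$$O\bigl(\min(|\Sigma|m^2+m^3,\ |\Sigma|N^2)\bigr)$$
*examples.*

**Proof.** The algorithm of Rivest and Schapire [21] learns the minimal DFA in polynomial time. It uses at most $N$ equivalence queries, on DFAs with at most $N$ states, and $O(|\Sigma|N^2+N\log b)$ membership queries, where $b$ bounds the length of counterexamples.

Answer its membership queries by testing membership in $S_+$. Answer its equivalence queries by looking up the least misclassified example. On an arbitrary sample, this is a run with the finite target $S_+$, stopped at the first consistent hypothesis, so it takes polynomial time. In the ideal run $b<2N$, and the supports contain $O(|\Sigma|N^2)$ examples.

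Define the *cost* of a run as the number of distinct examples in its supports. Run both this algorithm and MATCH, and keep the output of a run of least cost.

Let $c$ be the smaller of the two ideal costs. Collect the supports of each ideal run until it ends or its cost first exceeds $c$. This gives $2c+O(m+1)$ examples. By Lemma 3, on any sample of $L$ containing them, each run either follows its whole ideal run with cost $c$, or has cost greater than $c$. At least one run is of the first kind, so the selected output recognizes $L$. □

## 5. Conclusion

Allowing each state to be characterized from either side gives a class of automata which can be far more concise than RFSAs. This class still has a canonical minimal form, with vertex covers taking the place of prime residuals. The canonical automaton can be identified in polynomial time, without queries, from a number of examples polynomial in its own size.

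Two questions remain open. Our bound on the number of examples matches the lower bound when $|\Sigma|\ge m$, but over a fixed alphabet it leaves a gap between $m^2$ and $m^3$. Also, the size of our samples is polynomial in $m$ and $\ell$, and hence in $N$ and $\tilde N$, but we do not bound it by a polynomial in $N$ alone. On infinite languages of large depth, algorithms which only output a DFA may therefore use shorter words.
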